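# Universal Solvability for Fat Robots of Different Shapes and Sizes: Tight Augmentation Bounds and an Approximation Scheme for the Warehouseman's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a workspace must be enlarged so that a tightly packed fleet of robots can be rearranged at will. The workspace $W$ is an obstacle-free convex body of bounded aspect ratio in $\mathbb R^d$, for fixed $d\ge2$. The robots are labelled, may move simultaneously, and are *fat*: each is star-shaped with respect to a ball of radius comparable to its diameter. Their number, relative sizes and packing density are unrestricted.

We prove that only the largest robots can obstruct a rearrangement. If an instance is solvable in $W$ after deleting all robots of relative size at most $2^{-C/\varepsilon^{d-1}}$, for a suitable constant $C$, then the whole instance is solvable in $(1+\varepsilon)W$. This gives an efficient polynomial-time approximation scheme for the smallest enlargement in which an instance with fat balls or polytopes is solvable.

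In particular, if all robots have relative size at most $\delta$, then enlarging $W$ by a factor $1+O((\log\frac1\delta)^{-1/(d-1)})$ makes all configurations of $W$ mutually reachable. Finally, we construct fleets of non-convex fat robots for which this bound is tight.

## 1 Introduction

A workspace is *universally solvable* for a fleet of robots if every configuration can be turned into every other one without collisions. Dhar, Hota, Kolay, Nyati and Prasad [8] studied this property for robots that each occupy one vertex of a graph. They showed how to test it, and they bounded the number of vertices and edges that must be added to a graph that lacks it.

Their motivating example is a warehouse, whose owner wants to know how much to build so that no future task is impossible. In a physical warehouse, the moving objects have different shapes and sizes, and the resource to be added is floor area. Deciding whether one given task is feasible is then the classical *warehouseman's problem*. It is PSPACE-hard [13], even for $1\times2$ rectangles in a rectangle [11].

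We ask whether a small amount of extra floor removes this difficulty. Two features of the graph model are lost. First, a robot may be enclosed by others at many different scales, so it is unclear how to move even one robot across the room. Second, there is no canonical configuration into which the robots can be accumulated. The start and the target may be two unrelated perfect tilings, while standard ways of repacking the same shapes waste a constant fraction of the room.

### 1.1 Related Work

Wilson [21], Kornhauser, Miller and Spirakis [16], and Yu and Rus [22] characterised reachability for robots on graphs. The results of Dhar et al. [8] build on this theory, which relies on every robot fitting in every location.

Hopcroft, Schwartz and Sharir [13] and Hearn and Demaine [11] proved the hardness results above. Abrahamsen et al. [2] proved PSPACE-hardness for unit squares in a simple polygon and for unit discs in a polygon with holes. Positive results for many robots typically restrict the shapes or assume ample free space. Sharma and Aloimonos [20] treat rectangles under constraints on their sizes and on the free space. Adler et al. [3] treat well-separated unlabelled unit discs.

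Abellanas et al. [1] study reconfiguration in a confined box, which is the closest question to ours. For discs of different radii, their guarantee needs a box whose sides are at least the *sum* of all diameters. Halperin et al. [10] minimise the space used by unit discs that move once each. Kam et al. [14] study a one-dimensional analogue with items and bins. We are not aware of an earlier approximation scheme for the required workspace, or of a $1+o(1)$ bound at arbitrary density, even for discs of different radii.

Several of our tools come from elsewhere. Size classes with nested containers are used for *static* packing [18, 19], and shifted grids are from [6, 12]. Bereg and Dumitrescu [4] cut configurations of congruent discs into regions and order the regions by their surplus. Our use of the Steinitz lemma extends this idea to many types of robots. Separating star-shaped bodies by expansion is classical [7], and the radial stretch of Section 3 is a standard map in quasiconformal geometry (see [17]).

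### 1.2 Our Contributions

All results concern fat robots in a fat convex workspace of size $1$, as defined in Section 2. They hold both with and without rotations.

Our main result (Theorem 9) is that, once the workspace is enlarged by a factor $1+\varepsilon$, robots of size at most $2^{-C/\varepsilon^{d-1}}$ can be ignored. The number of larger robots is bounded in terms of $\varepsilon$. The proof has two parts. In Section 3, we carry one small robot through an arbitrary packing by deforming the packing around it. In Sections 4 and 5, we build all intermediate configurations from pieces of the start and the target, so that we never have to find a new dense packing.

This has two consequences. Fleets of small robots become universally solvable under a vanishing relative enlargement (Corollary 10). Moreover, for balls and polytopes, the minimum enlargement for a given task can be approximated within $1+\varepsilon$, together with a plan, in time $f(\varepsilon)$ times a fixed polynomial (Theorem 11).

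Finally, we show that the size threshold is optimal up to the constant $C$, provided the fatness parameter is at least $4\sqrt d$ (Theorem 14). For example, for robots of diameter $O(1)$ in a square room of area $n$, the extra area needed in the worst case is $\Theta(n/\log n)$. The lower bound uses non-convex robots.

## 2 Preliminaries

**Basic Notations.** We fix $d\ge2$ and $\varphi\ge1$. All constants may depend on these two parameters. We write $B(r)$ for the closed ball of radius $r$ about the origin. Two sets *overlap* if their interiors intersect. Statements marked $(\star)$ are proved in the Appendix.

**Fat Bodies.** A nonempty compact set $K$ is *fat with size $r$* if $K\subseteq B(r)$ and every segment from a point of $B(r/\varphi)$ to a point of $K$ lies in $K$. Every convex body between $B(r/\varphi)$ and $B(r)$ is fat. The *gauge* of $K$ is $g(x)=\min\{t\ge0: x\in tK\}$.

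**Motion Planning.** There are $p$ robots, and robot $i$ is a fat body $K_i$ of size $r_i$. A *placement* consists of a centre $c_i$ and a rotation $A_i$, and the robot then occupies $c_i+A_iK_i$. In the model without rotations, $A_i$ is the identity. The *$\theta$-copy* of the robot occupies $c_i+\theta A_iK_i$.

A *configuration in $U$* places all robots inside $U$ without overlaps. We say that $T$ is *reachable from $S$ in $U$* if a continuous path of configurations in $U$ joins them. The workspace $W$ is convex and fat with size $1$.

**Observation 1.**

(a) *If $K$ is fat with size $r$, then $tK+B(sr/\varphi)\subseteq(t+s)K$ for $s,t\ge0$. Its gauge is $(\varphi/r)$-Lipschitz and satisfies $|x|/r\le g(x)\le\varphi|x|/r$. The interior of $K$ is $\{g<1\}$.*

(b) *The set $A_iK_i-A_jK_j$ is fat with size $r_i+r_j$. If $g_{ij}$ is its gauge, then the $\theta$-copies of $i$ and $j$ overlap exactly when $g_{ij}(c_j-c_i)<\theta$.*

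*Proof.* The inclusion in (a) restates star-shapedness, and the other claims follow from it and from $K\subseteq B(r)$. For (b), a Minkowski sum is star-shaped with respect to the sum of the two balls. The difference of the interiors of the two scaled bodies is $\bigcup_{t<\theta}t(A_iK_i-A_jK_j)$. ∎

**Observation 2.** *Let $S,T$ be configurations in $W$, and let $0<\theta\le1\le\lambda$. If $T$ is reachable from $S$ in $\lambda W$ for the $\theta$-copies, then it is reachable in $(\lambda/\theta)W$ for the robots themselves.*

*Proof.* Multiplying all centres by $\mu\ge1$ creates no overlap, by Observation 1(b). It keeps the robots in $W+(\mu-1)W=\mu W$. Expand $S$ in this way up to $\mu=1/\theta$, follow the given motion magnified by $1/\theta$, and contract to $T$. ∎

### 2.1 Problem Definition

> **Workspace Augmentation for Universal Solvability (WAUS)**
> **Input:** A fleet of robots, a workspace $W$, and $\varepsilon>0$.
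> **Question:** Are all configurations in $W$ reachable from each other in $(1+\varepsilon)W$?

> **Minimum Workspace Augmentation (MWA)**
> **Input:** A fleet of robots, a workspace $W$, and configurations $S,T$ in $W$.
> **Question:** Find $\lambda^*=\inf\{\lambda\ge1: T\text{ is reachable from }S\text{ in }\lambda W\}$.

In contrast to the graph problems of [8], the added space is used only for manoeuvring, and tasks begin and end in $W$. We will use the Steinitz lemma in the form due to Grinberg and Sevast'yanov [9].

**Proposition 3.** *For any norm on $\mathbb R^D$, vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $D$. The order can be found in polynomial time.*

## 3 Relocating a Single Robot

A *relocation* changes a configuration into another one that differs in the placement of a single robot. No collision-free path for that robot is required. We show that a relocation of a small robot can be carried out physically once all robots are shrunk slightly.

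Let $0<\varepsilon\le1/(6\varphi)$ and $\rho=4(2\varphi)^{-1/\varepsilon}$. Then $\rho<1$, and $(4/t)^\varepsilon\ge2\varphi$ for $0<t\le\rho$.

**Lemma 4.** *Let $U\subseteq B(2)$ be convex. Let $X,X'$ be configurations in $U$ that differ by a relocation of a robot $a$ with $r_a\le\varepsilon\rho/\varphi$. Then, for the $(1-3\varphi\varepsilon)$-copies, $X'$ is reachable from $X$ in $U+B(5\varepsilon)$.*

*Proof.* For $s\in[0,1]$ and $h\in[0,r_a]$, with $h>0$ only if $s=1$, define
$$\Phi(x)=\Big(1-s+s\,(4/|x|)^{\varepsilon}+h/|x|\Big)\,x,\qquad 0<|x|\le4 .$$
Call $z\in U$ *clear* if it is not interior to the $(1-\varepsilon)$-copy of any robot $i\ne a$ in $X$. Given a clear point $z$, we put each robot $i\neq a$ at centre $z+\Phi(c_i-z)$ and keep its rotation. Since $t^\varepsilon-1\le\varepsilon(t-1)$ for $t\ge1$, the robot is displaced by at most $4\varepsilon+r_a\le5\varepsilon$.

*Claim 1: the $(1-3\varphi\varepsilon)$-copies of two displaced robots $i,j$ do not overlap.*

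Put $x=c_i-z$, $y=c_j-z$, $v=y-x$ and $v'=\Phi(y)-\Phi(x)$. The derivative of $w\mapsto(4/|w|)^\varepsilon w$ is $(4/|w|)^\varepsilon(I-\varepsilon uu^{\mathsf T})$, where $u=w/|w|$. Its singularity is integrable. Integrating along the segment from $x$ to $y$ gives
$$v'=\mu v+e+e',\qquad |e|\le\varepsilon\mu|v|,\qquad e'=h\big(y/|y|-x/|x|\big),$$
where $\mu\ge1$ is the average of $1-s+s(4/|w|)^\varepsilon$ on the segment. Also $|e'|\le 2h|v|/\max(|x|,|y|)$ and $\langle e',v\rangle\ge0$.

If $h=0$ or $\max(|x|,|y|)\ge\rho$, then $|e+e'|\le3\varepsilon\mu|v|$. Observation 1 gives
$$g_{ij}(v')\ \ge\ \mu g_{ij}(v)-\frac{3\varphi\varepsilon\mu|v|}{r_i+r_j}\ \ge\ \mu g_{ij}(v)(1-3\varphi\varepsilon)\ \ge\ 1-3\varphi\varepsilon .$$
Otherwise $s=1$ and the segment lies in $B(\rho)$, so $\mu\ge2\varphi$. Then $\langle v',v\rangle\ge(1-\varepsilon)\mu|v|^2\ge\varphi|v|^2$. Hence $|v'|\ge\varphi|v|\ge r_i+r_j$, which proves the claim.

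*Claim 2: if $s=1$ and $h=r_a$, then $z+B(r_a)$ does not overlap the $(1-2\varepsilon)$-copy of a displaced robot $i$.*

Let $g$ be the gauge of $A_iK_i$ and put $x=c_i-z$. As $z$ is clear, $g(-\Phi(x))\ge g(-x)\ge1-\varepsilon$. If $r_i\ge\rho$, then $g$ changes by at most $\varphi r_a/r_i\le\varepsilon$ over a distance $r_a$, as required. If $r_i<\rho$, we use $|x|\ge r_i/(2\varphi)$ and the fact that $t(4/t)^\varepsilon$ increases with $t$. These give $|\Phi(x)|\ge r_i+r_a$, which proves the claim.

We now describe the motion. Start with $z$ at the centre of $a$, which is clear. Raise $s$ from $0$ to $1$, and then $h$ from $0$ to $r_a$. All other centres move radially away from $z$, so nothing collides with $a$.

Next, move $z$ through clear points to the new centre of $a$. Carry $a$ along inside $z+B(r_a)$, rotating it if necessary. To find such a path, follow the straight segment, and on reaching a $(1-\varepsilon)$-copy, follow its boundary to the last point of the segment in that copy. This works because the copies are pairwise disjoint and their boundaries are spheres of dimension $d-1\ge1$, topologically.

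Finally, lower $h$ and then $s$ to zero. ∎

## 4 Accumulating Robots into Trays

Fix configurations $S,T$ in $W$, and let $\varepsilon$ be smaller than a suitable constant. Let $J$ be the least odd integer with $J\ge1/\varepsilon$.

### 4.1 Types and Grids

**Lemma 5 $(\star)$.** *There is $D=2^{O(1/\varepsilon^{d-1})}$ such that any set of robots whose sizes lie within a factor $2^J$ can be split into fewer than $D$ types with the following property. If $i$ and $j$ have the same type, then $e^{-\varepsilon}A_jK_j\subseteq A_iK_i$, both for their rotations in $S$ and for their rotations in $T$.*

In particular, volumes within a type differ by a factor of at most $e^{d\varepsilon}$. Let $\delta_1$ be the largest power of two not exceeding $\min(\varepsilon\rho/\varphi,\ \varepsilon/D)$, and put
$$\delta=2^{-J}\delta_1=2^{-O(1/\varepsilon^{d-1})}.$$

Given $s,t\in\{0,\dots,J-1\}$, let $\ell_b=\delta_12^{-s-(b-1)J}$ for $b\ge1$. The *cells of level $b$* are the cubes of the grid with spacing $\ell_b$ that has a vertex at $(t\delta_1/J)(1,\dots,1)$. These grids are nested. Robot $i$ has *level $0$* if $r_i>\ell_1$, and *level $b\ge1$* if $\ell_{b+1}<r_i\le\ell_b$. We apply Lemma 5 separately to each level $b\ge1$.

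The *halo* of a placed robot $i$ of level $b$ is its $(1+3\varphi\sqrt d\,\ell_{b+1}/r_i)$-copy. It contains every point within distance $3\sqrt d\,\ell_{b+1}$ of the robot. The *excess* of the robot is the volume of its halo minus its own volume.

A robot of level $b\ge1$ is *bad* if, in $S$ or in $T$, it is not contained in a single cell of level $b$, or it is contained in the halo of a robot of smaller level. Otherwise it is *good*.

**Lemma 6.** *For some $s$ and $t$, the total excess and the total volume of bad robots are both $O(\varepsilon)$.*

*Proof.* Choose $s,t$ uniformly at random, and consider a robot of size $r$ and level $b$. As $s$ varies, the values of $\ell_{b+1}$ are distinct powers of two below $r$. Hence $\ell_{b+1}/r$ has mean at most $2/J$. The same holds for $r/\ell_b$, taken as $0$ when $b=0$. The excess is an $O(\ell_{b+1}/r)$ fraction of the robot's volume, so the expected total excess is $O(\varepsilon)$.

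Since $J$ is odd, the shift modulo $\ell_b$ is uniform over the multiples of $\ell_b/J$. Given $s$, the grid of level $b$ therefore cuts the robot with probability at most $d(2r/\ell_b+1/J)$. Finally, the other robots contained in the halo of a robot $j$ have total volume at most the excess of $j$. So the sum of the two quantities in the lemma has mean $O(\varepsilon)$. ∎

We fix such $s$ and $t$.

### 4.2 Trays and Layouts

An *$S$-tray of level $b\ge1$* is a cell of level $b$ that contains a good robot of level $b$ in $S$. It comes with the regions that these robots occupy, which we call its *slots*. We define $T$-trays in the same way. A tray may be translated, with its slots, to any cell of its level.

A slot inherits the level, type and excess of the robot that defines it. By Lemma 5, it can hold the $(1-\varepsilon)$-copy of any robot of its type. From now on, all moves are performed by $(1-\varepsilon)$-copies.

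Let $V_0$ be the total volume of level $0$, and let $V_b$ be the total volume of the good robots of level $b\ge1$. Let $n_b$ be the larger of the numbers of $S$-trays and $T$-trays of level $b$. In their original positions, these trays lie in $W+B(\sqrt d\,\ell_1)$. They meet no robot of smaller level, since otherwise their robots would be bad. Hence
$$n_b\ell_b^d+\sum_{0\le b'<b}V_{b'}\ \le\ \operatorname{vol}W+O(\varepsilon).\tag{1}$$

A *stock* is a set of trays. It is *admissible* if, for every $b\ge1$,

- it has at most $n_b+\varepsilon/\ell_b^d$ trays of level $b$, and
- its slots of levels $1,\dots,b-1$ have total volume at most $e^{d\varepsilon}(V_1+\dots+V_{b-1}+\varepsilon)$.

The *floor* is the union of the cells of level $1$ inside $(1+C_1\varepsilon)W$, for a large constant $C_1$. The *shadow* of a slot of level $b$ is the union of the cells of level $b+1$ that meet it. It lies in the slot's halo. For a configuration $X$ of the robots of level $0$, let $Z(X)$ be the union of the cells of level $1$ at distance at most $\ell_1$ from one of these robots. Each such cell lies in that robot's halo.

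A *layout* for $X$ places trays in distinct cells of their own levels on the floor. No tray may lie in $Z(X)$ or in the shadow of a slot of smaller level. Since the grids are nested, the slots of a layout overlap neither each other nor $Z(X)$. The $S$-trays in their original cells form a layout for $S$, and likewise for $T$.

A cell of level $b$ on the floor is *free* if it holds no tray of level $b$ and lies neither in $Z(X)$ nor in the shadow of a slot of smaller level. A free cell may contain trays of greater level.

**Lemma 7.** *Every layout of a subset of an admissible stock has a free cell of every level.*

*Proof.* By admissibility and Lemma 6, the cells of level $b$ that are not free have total volume at most $n_b\ell_b^d+\sum_{b'<b}V_{b'}+O(\varepsilon)$. By (1), this is at most $\operatorname{vol}W+O(\varepsilon)$, with a constant independent of $C_1$. The floor contains $(1+(C_1-\varphi\sqrt d)\varepsilon)W$, which has greater volume when $C_1$ is large. ∎

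**The store.** Outside the floor but inside $(1+C_2\varepsilon)W$, we reserve two disjoint regions made of cubes of side $2\ell_1$. By choosing $C_2$ large, each region can be given volume at least any prescribed constant times $\varepsilon$.

A robot of size $r\le\ell_1$ fits in a cube whose side is a power of two in $[2r,4r)$. This cube has volume within a constant factor of the robot's. Such cubes pack without waste in order of decreasing size. Thus either region can hold any set of robots of positive level with total volume $O(\varepsilon)$.

To add a robot, we relocate it and all stored robots to a fresh packing in the currently empty region. This takes at most $p$ relocations. All bounds on the stored volume below are independent of $C_2$.

To *lift* a tray is to remove it from the layout and send its robots to the store. The tray is then *waiting*. When it is put down, its robots return to their slots.

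**Lemma 8.** *Suppose part of an admissible stock is in a layout and the rest is waiting. Let $b$ be the least level of a waiting tray, and let $v$ be the volume of the waiting slots. Then $O(p^2)$ relocations produce a layout of the whole stock, and the waiting slots have volume at most $v+O(\varepsilon)$ throughout. No tray of level at most $b$ is lifted. One waiting tray of level $b$ may be sent to a free cell of our choice.*

*Proof.* Repeatedly take a waiting tray of least level and choose a free cell for it, using Lemma 7. Lift the trays of greater level that would lie in the shadows of its slots, and put it down. The least waiting level never decreases, so a tray that has been put down is not lifted again.

The slots lifted in one step do not overlap, and they lie in the new shadows. Their volume is therefore at most the volume plus the excess of the slots put down. So the waiting volume grows by at most the excess of these slots.

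Each robot defines at most two slots, so the total growth is $O(\varepsilon)$ by Lemma 6. During a step, the tray being handled adds at most $\ell_1^d\le\varepsilon$. Each robot enters the store at most once, which gives the bound on relocations. ∎

## 5 Augmenting Workspaces for Universal Solvability

**Theorem 9.** *There is a constant $C=C(d,\varphi)$ with the following property. Let $0<\varepsilon\le1$, and let $S,T$ be configurations of fat robots in a convex fat workspace $W$ of size $1$. Suppose $T$ is reachable from $S$ in $W$ after deleting all robots of size at most $2^{-C/\varepsilon^{d-1}}$. Then $T$ is reachable from $S$ in $(1+\varepsilon)W$ with all robots present.*

*Proof.* It suffices to obtain $(1+O(\varepsilon))W$ with the threshold $\delta$ of Section 4, and then divide $\varepsilon$ by a constant. We first send the bad robots to the store. The good robots then fill the original layout of the $S$-trays. There are three phases.

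*Moving the large robots.* The robots of level $0$ have size greater than $\delta$, so they have a motion from $S$ to $T$ in $W$. Subdivide it at configurations $X_0,\dots,X_k$ so that, between $X_j$ and $X_{j+1}$, every point of every robot stays within $\ell_1$ of its position in $X_j$.

Suppose we have a layout for $X_j$. The motion to $X_{j+1}$ stays inside $Z(X_j)$, so we can perform it. Next, lift all trays that lie in $Z(X_{j+1})$. This set is contained in the halos of the large robots in $X_j$, and the lifted slots do not overlap those robots. So the lifted slots have volume $O(\varepsilon)$, and Lemma 8 gives a layout for $X_{j+1}$.

*Exchanging the trays.* We treat one level $b\ge1$ at a time. For each type $\tau$ of good robots of this level, let $w_\tau$ be the least volume of such a robot.

To each $S$-tray assign the vector whose coordinate $\tau$ is $w_\tau$ times its number of slots of type $\tau$, with one further coordinate equal to $\ell_b^d$. To each $T$-tray assign the negative of the corresponding vector. Pad the smaller family to $n_b$ members with dummy trays, which have no slots and are never placed.

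These vectors sum to zero, and each has $1$-norm at most $2\ell_b^d$. By Proposition 3, we can order them so that every partial sum has $1$-norm at most $2D\ell_b^d\le\varepsilon$.

Process the trays in this order. An $S$-tray is lifted and deleted from the stock, and its robots become *unassigned*. A $T$-tray is added to the stock empty and put down using Lemma 8. After each step, move unassigned robots to empty slots of their types for as long as possible.

Let $\sigma$ be the current partial sum. The number of good robots of type $\tau$ minus the number of slots of that type is $\sigma_\tau/w_\tau$. Consequently:

- the unassigned robots have volume at most $e^{d\varepsilon}\varepsilon$;
- the slots of level $b$ have volume at most $e^{d\varepsilon}(V_b+\varepsilon)$;
- by the last coordinate, there are at most $n_b+\varepsilon/\ell_b^d$ trays of level $b$.

Every other level $b'$ has slot volume exactly $V_{b'}$ and at most $n_{b'}$ trays. So the stock stays admissible, and the stored volume stays $O(\varepsilon)$. After all levels have been treated, the stock consists of the $T$-trays and every slot is filled.

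*Sorting.* We bring the $T$-trays to their original cells in order of increasing level. To place a tray of level $b$, lift it, and also lift any tray of level $b$ that occupies its destination. The destination is now free, because all smaller levels are already in place. Lemma 8 puts the tray there and disturbs no tray placed earlier.

Next, exchange robots of equal type through the store until each good robot has its placement in $T$. Finally, relocate the bad robots to their placements in $T$.

We have moved the $(1-\varepsilon)$-copies from $S$ to $T$ inside $(1+C_2\varepsilon)W\subseteq B(2)$. We used only continuous motions and relocations of robots of size at most $\delta_1\le\varepsilon\rho/\varphi$. By Lemma 4, the $(1-\varepsilon)(1-3\varphi\varepsilon)$-copies have a continuous motion in $(1+O(\varepsilon))W$. Observation 2 completes the proof. ∎

When all robots are small, the hypothesis of Theorem 9 is vacuous.

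**Corollary 10.** *If all robots are fat with size at most $\delta$, and $\delta$ is sufficiently small, then WAUS has answer YES for some $\varepsilon=O\big((\log\frac1\delta)^{-1/(d-1)}\big)$.*

## 6 Approximation Scheme for MWA

Here the robots and $W$ are balls or polytopes with triangulated boundaries, and we work on a real RAM. Let $N$ be the size of the description plus $\lceil\max_i|\log r_i|\rceil$. A plan is a list of expansions, short motions of large robots, and relocations in the explicit form of Lemma 4.

**Theorem 11.** *For fat robots in a convex fat workspace and $0<\varepsilon\le1$, one can compute $\lambda\le(1+\varepsilon)\lambda^*$ and a plan from $S$ to $T$ in $\lambda W$ in deterministic time $2^{2^{O(1/\varepsilon^{d-1})}}N^{O(1)}$.*

*Proof.* We may assume that $\varepsilon$ is small. We first give a test that either finds a plan in $(1+O(\varepsilon))W$ or proves that there is none in $W$. Take $\delta$ from Section 4, and call a robot *large* if its size exceeds $\delta$. There are $O(\delta^{-d})$ large robots.

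Measure the distance between two placements of robot $i$ by the distance of the centres plus $r_i$ times the geodesic distance of the rotations. This bounds the displacement of every point of the robot. Let $\gamma=\varepsilon\delta/\varphi$. For each large robot, take a $\gamma$-net of its placements with centre in $W$, including its placements in $S$ and $T$.

Form a graph whose nodes are the tuples of net placements for which the $(1-\varepsilon)$-copies of the large robots form a configuration in $W$. Join two nodes if corresponding placements are within $3\gamma$. The graph has $2^{2^{O(1/\varepsilon^{d-1})}}$ nodes.

By Observation 1(a), changing a placement by at most $\gamma$ leaves the $(1-\varepsilon)$-copy inside the region originally occupied by the robot. So a plan in $W$ rounds to a path from $S$ to $T$ in the graph. If there is no such path, we reject.

Conversely, interpolating along a path gives a motion in $W$ for the $(1-4\varepsilon)$-copies of the large robots. Apply the construction of Section 5 to the $(1-4\varepsilon)$-copies of the whole fleet, and then apply Observation 2.

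This construction is efficient. We try all $J^2$ choices in Lemma 6. At most $p$ levels are nonempty, and there are $O(p^2(p+k))$ relocations, where $k$ is the length of the path. Each shadow consists of $2^{O(J)}$ cells, so a quadtree on the shadows, trays and $Z(X)$ finds a free cell within the stated time bound.

Finally, run the test on $(1+\varepsilon)^jW$ for $j=0,1,\dots$, rescaling each time. It succeeds after $O(\varepsilon^{-1}\log(\varphi/\delta))$ rounds at the latest, since no robot is then large. If it first succeeds at $j$, then $\lambda^*\ge(1+\varepsilon)^{j-1}$. So the plan is within a factor $1+O(\varepsilon)$ of optimal, and we rescale $\varepsilon$. ∎

## 7 A Matching Lower Bound

We construct a jigsaw puzzle with two solutions. Any motion between them must, at some moment, leave a constant fraction of the pieces unmatched.

**The pattern.** Let $L$ be a large multiple of $12$ and put $p=L^d$. Take a simple cubic bipartite expander $\Gamma$ on $p/24$ vertices; random such graphs are expanders [5]. Colour its edges properly with $1,3,5$. Let $H$ be the Cartesian product of $\Gamma$ with the $3$-cube, whose three directions get colours $2,4,6$.

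The graph $H$ is bipartite and $6$-regular, and it has $p$ edges. It is an expander, because the Laplacian spectral gap of a product is the smaller of the two gaps. Thus at least $\kappa\min(|P|,|\overline P|)$ edges leave any vertex set $P$, for a constant $\kappa>0$.

Read colours modulo $6$. The edges of colours $j$ and $j+1$ form disjoint $4$-cycles, which we call *links*. An edge of colour $j$ has a *front link*, with colours $j,j+1$, and a *back link*, with colours $j-1,j$.

**The keys.** Let $q$ and $m$ be integers, and put $\sigma=1/(8\sqrt d)$ and $\eta=\sigma/(4qm)$. Divide $[-\frac14,\frac14]^{d-1}$ into $m^{d-1}$ equal cubes with centres $y_k$. Each link receives heights $u_k\in\{1,\dots,q\}$, which define its *key*
$$f(y)=\max\Big(0,\ \max_k\big(u_k\eta-\sigma\|y-y_k\|_\infty\big)\Big).$$
The graph $\Sigma_f\subset\mathbb R^d$ of $f$ is flat except for one pyramid over each small cube. The points $(y_k,u_k\eta)$ are its *tips*.

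**Lemma 12 $(\star)$.** *For every $\beta>0$ there are constants $q,C_3,C_4$ such that, for large $L$ and $m=\lceil C_3(\log L)^{1/(d-1)}\rceil$, the heights can be chosen with the following property. Let $f$ be a key, let $f'$ be a key or zero, and let $G$ be an orientation-preserving isometry with $|G(0)|\le3d$. If more than $\beta m^{d-1}$ tips of $f$ lie within $\eta$ of $G(\Sigma_{f'})$, then $f$ and $f'$ belong to the same link, and $G$ moves every point of $B(3d)$ by at most $C_4/m$.*

**The robots.** Divide a $3\times2\times1\times\dots\times1$ box into six unit cubes, numbered cyclically. For each $j$, fix an orientation-preserving isometry that takes $[-\frac12,\frac12]^{d-1}\times\{0\}$ to the facet between cubes $j$ and $j+1$.

Each edge of $H$ of colour $j$ becomes a robot. It is cube $j$, with the facet towards cube $j+1$ shaped by the key of its front link, and the facet towards cube $j-1$ shaped by the key of its back link. The keys are positioned by the fixed isometries, and the other facets stay flat.

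Each face is the graph of a $\sigma$-Lipschitz function of height at most $q\eta$. Consider a point of the robot within $1/8$ of a facet. The segment from it to any point within $1/4$ of the centre recedes from that facet with slope at least $\sigma$. Hence the robots are fat with size $\sqrt d$, for $\varphi=4\sqrt d$.

In any configuration, at most $M=O(1)$ robots come within distance $1$ of a given robot. We choose the keys by Lemma 12 with $\beta=1/(4dM)$.

The six robots at any vertex of $H$ tile the box. Let $W$ be a cube of side $L$. Tiling $W$ by the boxes of the left vertices of $H$ gives $S$, and tiling it by those of the right vertices gives $T$. No robot is rotated in either configuration.

A robot $Y$ is a *successor* of $X$ if the back link of $Y$ is the front link of $X$, and every point of $Y$ is within $C_4/m$ of where it would be if $Y$ were fitted exactly against $X$.

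**Lemma 13.** *In any configuration in $(1+c/m)W$, with $0<c\le1$, at most $O(c+m/L)\,p$ robots have no successor.*

*Proof.* Let $X$ have no successor. A tip on its front face is not interior to any other robot $Y$. So if it is within $\eta$ of $Y$, it is within $\eta$ of one of the $2d$ faces of $Y$.

Suppose one such face is near more than $\beta m^{d-1}$ tips. By Lemma 12, it carries the same link and is almost aligned with the front face of $X$. If it is a back face, then $Y$ is a successor. If it is a front face, then the centres of $X$ and $Y$ are $O(1/m)$ apart, so they overlap. Both cases are impossible.

Hence at least half of the tips are farther than $\eta$ from all other robots. At distance $\eta/2$ outwards from each such tip is the centre of an empty ball of radius $\eta/4$. These balls are disjoint and have total volume $\Omega(m^{d-1}\eta^d)=\Omega(1/m)$.

A point lies in such balls for only $O(1)$ robots $X$. The empty volume within distance $1$ of the enlarged workspace is at most $((1+c/m)L+2)^d-L^d=O(c/m+1/L)\,p$. The lemma follows. ∎

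**Theorem 14.** *Let $\varphi\ge4\sqrt d$. For every sufficiently small $\delta$, there is an instance with fat polytopes of size at most $\delta$ in a cube of size $1$ for which $\lambda^*\ge1+\Omega\big((\log\frac1\delta)^{-1/(d-1)}\big)$. This holds even if rotations are allowed.*

*Proof.* The robots have size $2/L$ relative to $W$, so we take $L=\Theta(1/\delta)$. Suppose there is a motion from $S$ to $T$ in $(1+c/m)W$, where $c$ is a small constant.

Two robots with centres $O(1/m)$ apart overlap. So each robot has at most one successor and succeeds at most one robot. For the same reason, six consecutive successor steps return to the starting robot. We call such a cycle a *ring*. At most six times as many robots lie outside rings as lack a successor. By Lemma 13, we can choose $c$ so that at all times at most $\gamma p$ robots lie outside rings, where $\gamma=\min(1/10,\kappa/60)$.

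We claim that a ring consists of the six edges at one vertex of $H$. Its consecutive edges $e_j,e_{j+1}$ lie in a common link, so they share a vertex $x_j$. Thus $x_1,\dots,x_6$ form a closed walk that uses each colour at most once. Colours $2,4,6$ flip different coordinates of the $3$-cube, so they are unused. What remains is a closed walk in $\Gamma$ with at most three edges, all distinct. As $\Gamma$ is simple and bipartite, this walk is trivial, and the claim follows.

Call a ring *left* or *right* according to its vertex. Let $P$ consist of the left vertices that have a ring and the right vertices that have none. An edge in a left ring has both ends in $P$, and an edge in a right ring has neither. So at most $\gamma p$ edges leave $P$, and expansion gives $\min(|P|,|\overline P|)\le p/60$. Therefore the fraction $\alpha$ of robots in left rings is always at most $0.1$ or at least $0.9$.

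We have $\alpha=1$ in $S$ and $\alpha=0$ in $T$. Sample the motion so finely that no point moves more than $1/m$ between samples. There are consecutive samples with $\alpha\ge0.9$ and $\alpha\le0.1$. Hence some robot is in a left ring at the first and in a right ring at the second. Its two successors are different robots, yet their centres are $O(1/m)$ apart at the second sample. This contradiction shows that $\lambda^*\ge1+c/m$. ∎

## 8 Conclusion

For fat robots in a fat convex workspace, an arbitrarily small relative enlargement reduces the warehouseman's problem to a bounded number of robots. For $\varphi\ge4\sqrt d$ and robots of relative size at most $\delta$, the worst-case enlargement factor for universal solvability is $1+\Theta((\log\frac1\delta)^{-1/(d-1)})$.

Some restriction on the shapes is necessary. An annular robot can enclose another robot forever, and discs in a single-file corridor cannot pass each other after a slight widening. It remains open whether convex robots admit a much smaller enlargement, and whether small convex robots need to be fat at all. We also made no attempt to optimise the length of the plans.

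## A Missing Details of Sections 4 and 7

### A.1 Proof of Lemma 5

We use the standard count of Lipschitz functions [15]. By Observation 1(a), the logarithm of a robot's gauge is $\varphi$-Lipschitz on the unit sphere. Take an $\varepsilon/(4\varphi)$-net of the sphere with $O(1/\varepsilon^{d-1})$ points. Record the gauge at these points, rounded down to a power of $1+\varepsilon/4$. Two gauges with the same record agree everywhere within a factor $e^{\varepsilon}$, which gives the required inclusion.

The net points at distance at most $\varepsilon/(2\varphi)$ from each other form a connected graph. Along a spanning tree, there are $O(J/\varepsilon)$ choices for the first value and $O(1)$ for each later value. So there are $2^{O(1/\varepsilon^{d-1})}$ records. The type of a robot is the pair of its records in $S$ and in $T$. ∎

### A.2 Proof of Lemma 12

Put $q=\lceil132/\beta\rceil$ and choose all heights independently and uniformly. There is a set of $m^{O(1)}$ orientation-preserving isometries that approximates every relevant $G$ to within $\eta$ on $B(5d)$. It suffices to treat these isometries, calling a tip *near* if it is within $2\eta$ of $G(\Sigma_{f'})$.

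Fix $f$, $f'$ and $G$. Let $\nu$ be a unit normal of $G(\mathbb R^{d-1}\times\{0\})$. We use twice that a slab of width $w$ in $\mathbb R^{d-1}$ contains an $O(w+1/m)$ fraction of the points $y_k$.

If $|\nu_d|<1/2$, then the points $y_k$ of the near tips lie in a slab of width $O(1/m)$. There are fewer than $\beta m^{d-1}$ of them when $L$ is large.

Now suppose $|\nu_d|\ge1/2$. Write $G^{-1}(x)=(\pi(x),\zeta(x))\in\mathbb R^{d-1}\times\mathbb R$, and put $\psi(x)=\zeta(x)-f'(\pi(x))$. This function is $2$-Lipschitz and vanishes on $G(\Sigma_{f'})$. So a near tip satisfies
$$|\psi(y_k,u_k\eta)|\le4\eta.\tag{2}$$
Along a vertical line, $\psi$ is monotone with slope at least $1/2-\sigma\ge1/4$ in absolute value.

Condition (2) depends only on $u_k$ and on the heights of $f'$ in the set $I_k$ of small cubes within distance $1/m$ of $\pi(y_k,0)$. The affine map $y\mapsto\pi(y,0)$ has singular values at least $1/2$, so each cube belongs to $O(1)$ sets $I_k$.

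Call $k$ *self-dependent* if $f$ and $f'$ belong to the same link and $k\in I_k$. For any other $k$, once all heights except $u_k$ are fixed, at most $33$ values of $u_k$ satisfy (2). So (2) has probability at most $\beta/4$.

Changing one height affects $O(1)$ of these events. By the bounded differences inequality, more than $\beta m^{d-1}/2$ of them occur with probability at most $\exp(-\Omega(\beta^2m^{d-1}))$. There are at most $(p+1)^2m^{O(1)}$ triples $(f,f',G)$. For large $C_3$, some choice of heights therefore avoids this outcome for all triples.

With these heights, suppose more than $\beta m^{d-1}$ tips are near. Then more than $\beta m^{d-1}/2$ of them are self-dependent, so $f$ and $f'$ belong to the same link. At each of these points $y_k$, the affine map $y\mapsto G^{-1}(y,0)-(y,0)$ has norm $O(1/m)$.

Any slab containing all these points has width $\Omega(\beta)$. Hence each coordinate of the affine map has gradient $O(1/(\beta m))$. So $G^{-1}$ moves the origin and the first $d-1$ basis vectors by $O(1/(\beta m))$. Since it preserves orientation, the same holds for the last basis vector. This gives the constant $C_4$. ∎
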